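# Geometric Distributed Nash Equilibrium Seeking in Monotone Games at a Rate Set by the Mean Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex games of $n$ players who communicate over a graph with diameter $D$ and mean distance $\bar d$. For merely monotone games, Tatarenko and Nedić obtained the rate $O(1/k^{1/2-\epsilon})$ for the gap function after $k$ rounds. Under their assumptions, with one derivative evaluation per player and $O(n)$ numbers per link in each round, we obtain the geometric rate $O(e^{-k/T})$, where $T\le n^{1+o(1)}\bar d$. Classical cutting-plane methods run over the network give $T=O(nD)$, which can be larger by a factor $n^{1/2-o(1)}$. Our rate also holds in restricted strongly monotone games, where it does not depend on the condition number. For that class we prove that $T$ is optimal on every graph, among deterministic protocols, up to a factor $n^{o(1)}$.

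## 1 INTRODUCTION

In a non-cooperative game, each agent minimizes a cost that also depends on the actions of the others. If the game is convex, its Nash equilibria are the solutions of a variational inequality for the pseudo-gradient [6]. In a network no agent can evaluate this mapping alone, and the main measure of efficiency is the number of communication rounds.

Geometric rates in this setting have mostly been derived from strong monotonicity [2,14]. The work [13] combines consensus with operator extrapolation. For restricted strongly monotone games with condition number $\gamma$, it reaches the rate $O(\exp\{-k/(\gamma^2n^2)\})$, with the dependence on the graph suppressed. For merely monotone games, its main theorem bounds the gap function by $O(1/k^{1/2-\epsilon})$.

Two other lines of work lead to faster rates in the monotone case. The paper [5] shows that $\Theta(\tau/k)$ is the optimal dimension-free rate when operator values arrive with a common delay $\tau$. In a network one can take $\tau=O(D)$. In fixed dimension, cutting-plane methods with accuracy certificates solve monotone variational inequalities geometrically fast [9]; see [1] for the Minty condition and [4] for distributed cutting planes in convex programming. The methods in [12,15] need $O(n\ln(n/\varepsilon))$ operator values for relative accuracy $\varepsilon$. Collecting each value from the network gives $O(nD\ln(n/\varepsilon))$ rounds. We regard this bound as known and take it as the benchmark. In that scheme, every step waits for the most distant player.

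We develop a cutting-plane method that keeps working while the distant components of its cuts are in transit. It needs
$$n^{1+o(1)}\,\bar d\,\ln(n/\varepsilon)$$
rounds in both merely monotone and restricted strongly monotone games (Theorems 1 and 2). There are trees with $\bar d\le3$ and $D\ge\sqrt n$, on which this improves the benchmark from $n^{3/2}$ to $n^{1+o(1)}$. For restricted strongly monotone games we also show that, on every graph, a time constant of order $n\bar d/\ln^2n$ is necessary (Theorem 3). We do not prove a matching lower bound for merely monotone games.

These results concern round complexity. Unlike the method in [13], ours has one player act as a coordinator and solve auxiliary convex programs. Its absolute constants are large.

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The closed unit ball is $\mathbb B$, and $\mathcal P_K$ is the projection onto $K$. The set $\mathcal U$ consists of the upper triangular $n\times n$ matrices with positive diagonal. Every full-dimensional ellipsoid has the form $z+B\mathbb B$ with $B\in\mathcal U$.

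## 2 Distributed Learning in Convex Games

There are $n\ge2$ players. Player $i$ has a nonempty action set $\Omega_i\subset\mathbb R$ and a cost $J_i(x_i,x_{-i})$. Let $\Omega=\Omega_1\times\dots\times\Omega_n$. The pseudo-gradient $F$ has the components $F_i=\nabla_iJ_i$. We adopt the assumptions of [13].

**Assumption 1.** Each $\Omega_i$ is convex and compact. Each $J_i$ is convex and continuously differentiable in $x_i$.

**Assumption 2.** On $\Omega_i\times\mathbb R^{n-1}$, the function $F_i$ is $L_i$-Lipschitz in $x_i$ and $L_{-i}$-Lipschitz in $x_{-i}$. We set $L=\max_i(L_i^2+L_{-i}^2)^{1/2}$.

**Assumption 3.** The communication graph on $[n]$ is undirected and connected.

A point $x^*\in\Omega$ is a Nash equilibrium exactly when $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$, and such a point exists [6]. The game is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ on $\Omega$. Accuracy is then measured by the gap function
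$$g(y)=\max_{x\in\Omega}\langle F(x),y-x\rangle ,$$
whose zeros in $\Omega$ are the equilibria. The game is *restricted strongly monotone* with constant $\mu>0$ if
$$\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{for all }x\in\Omega. \tag{1}$$
Its condition number is $\gamma=L/\mu$. In [13] both properties are required on all of $\mathbb R^n$. Our upper bounds involve the size of $F$ only through
$$V=\max_{x,y\in\Omega}|\langle F(x),x-y\rangle| .$$

In one *round*, each player may evaluate its own $F_i$ at one point and then send messages to its neighbors. The messages arrive at the end of the round. The graph is known in advance, and local computations are exact.

Let $d(i,i')$ be the graph distance, $D$ its maximum, and $\bar d=n^{-2}\sum_{i,i'}d(i,i')$. The *coordinator* is a player $c$ minimizing $\sum_id(i,c)$. Then
$$\sum_id(i,c)\le n\bar d,\qquad \tfrac12\le\bar d<D\le2n\bar d. \tag{2}$$

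## 3 Algorithm Development

### 3.1 Queries, Cuts and Levels

The coordinator first collects the endpoints of the intervals $\Omega_i$. Parametrizing each interval affinely by $[-1,1]$, and scaling $F_i$ by its half-length, preserves all products $\langle F(x),x-y\rangle$. In describing the algorithm and proving Proposition 2, we may therefore take $\Omega=[-1,1]^n$.

A *query* at a point $y$ occupies the coordinator for one round and produces a *cut* $(y,a)$. The half-space of this cut is $\{x:\langle a,y-x\rangle>0\}$.

- If $y\notin\Omega$, the coordinator sets $a=y-\mathcal P_\Omega y$. The half-space then contains $\Omega$.
- If $y\in\Omega$, then $a=F(y)$. The point $y$ travels down a shortest-path tree, and each player returns $F_i(y)$ along that tree. The entry $a_i$ reaches the coordinator within $2d(i,c)$ further rounds.

Queries are pipelined. In each round, every player makes at most one evaluation, and every link carries $O(n)$ numbers.

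Let $Y$ be the set of points of $\Omega$ queried so far. Following [9], the coordinator forms its output from a probability vector $\lambda$ on $Y$ that solves the linear program
$$\varepsilon=\min_\lambda\max_{x\in\Omega}\sum_{y\in Y}\lambda_y\langle F(y),y-x\rangle,\qquad \bar x=\sum_{y\in Y}\lambda_y\,y. \tag{3}$$

Fix an integer $N\ge1$, and put $b=(D/\bar d)^{1/N}$ and $D_j=\bar d\,b^j$. The *level* of player $i$ is the least $j\in[N]$ with $d(i,c)\le D_j$. Its weight is $\tau_i=b^{j-1}$. Since $1\le\tau_i\le\max\{1,d(i,c)/\bar d\}$, relation (2) gives
$$n\le\bar\tau:=\sum_i\tau_i\le2n. \tag{4}$$

Number the players in order of nondecreasing level. Let $E_j$ be the span of the coordinates of level at most $j$, with $E_0=\{0\}$. Let $\Pi_j$ be the projector onto $E_j$, and put $Q_j=\Pi_j-\Pi_{j-1}$. For $B\in\mathcal U$,
$$BE_j=E_j,\qquad \Pi_jB^T=\Pi_jB^T\Pi_j. \tag{5}$$
A *$j$-slice* is a translate of $E_j$. On a $j$-slice through $y$, the cut $(y,a)$ is determined by $\Pi_ja$, which arrives within $2D_j$ rounds. By (5), this remains true after a change of variables $x\mapsto A^{-1}(x-x^\circ)$ with $A\in\mathcal U$, under which $a$ becomes $A^Ta$.

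### 3.2 Nested Cutting

A *state* is a pair $X=(z,B)\in\mathbb R^n\times\mathcal U$. It *$(j,r)$-clears* the cut $(y,a)$ if
$$\langle a,y-z\rangle>r\,\|\Pi_jB^Ta\|.$$
We measure ellipsoids by the weighted log-volume $\Psi(B)=\sum_i\tau_i\ln B_{ii}$. The initial potential is
$$\Phi_0(z,B)=\tfrac12\|z\|^2+\tfrac12\|B\|_F^2-\Psi(B).$$

Set $H_j=b^j$ for $0\le j<N$, and $H_N=12n\ln n$. By (2), $1=H_0\le\dots\le H_N$. The other parameters are
$$\delta=\frac1{80p},\quad \kappa=\frac{\delta^3}{3},\quad m_j=\Big\lceil\frac{3H_j}{\kappa}\Big\rceil,\quad M=\sum_{j=1}^Nm_j,\quad r_l=2^{l/(2N)}\ \ (0\le l\le 2N),$$
where $p$ is the least positive integer with $p\ge24N\ln M$. Since $9(80p)^3\le M=O(Np^3n\ln n)$, we have $p=O(N\ln(Nn))$, $p\ge100$ and $2^p\ge4p^2M$.

Cuts enter the potential through *terms*. Given a level $j$, a state $(z^0,B^0)$ and a vector $a$ with $\Pi_ja\ne0$, replace $a$ by the positive multiple of $\Pi_ja$ for which $\|\Pi_j(B^0)^Ta\|=1$. The *term of level $j$ anchored at $(z^0,B^0)$* is
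$$h(z,B)=\frac{\beta^{p+2}}{s^p}, \tag{6}$$
where
$$w=\Pi_jB^Ta,\qquad s=1+\frac2p+\frac{\langle a,z^0-z\rangle}{r_{2j-1}},\qquad \beta^2=\frac{s^2+p^{-2}+\|w\|^2}{2}.$$
We set $h=+\infty$ if $s\le0$.

---

**Algorithm 1: Nested Cutting Method**

Set $K=(-1,1)^n$ and $\mathcal E=\sqrt n\,\mathbb B$. Repeat the following *phase*.

1. Write $\mathcal E=x^\circ+A\mathbb B$ with $A\in\mathcal U$. In the variables $A^{-1}(x-x^\circ)$, run $\mathrm{Cut}(N,\mathbb R^n,\Phi_0)$.
2. Compute $\bar x$ from (3) and broadcast it.
3. Intersect $K$ with the half-spaces of all new cuts. If $K$ is empty, stop.
4. Take the ellipsoid of maximal volume in the closure of $K$. Let $\mathcal E$ be its dilation by $n$ about its center.

**Procedure $\mathrm{Cut}(j,Z,\Phi)$**, where $Z$ is a $j$-slice.

If $j=0$, query the only point of $Z$ and return. Otherwise repeat the following steps until this call has itself added $m_j$ terms.

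- (a) Let $(z,B)$ minimize $\Phi$ on $Z\times\mathcal U$.
- (b) If $(z,B)$ $(j,r_{2j-1})$-clears every cut produced since this call began, run $\mathrm{Cut}(j-1,z+E_{j-1},\Phi)$ and then wait $\lfloor2D_j\rfloor$ rounds.
- (c) Otherwise choose one of these cuts, $(y,a)$, that is not cleared. If $\Pi_ja=0$, return. If not, add to $\Phi$ its term of level $j$ anchored at $(z,B)$.

When a call returns, its terms are discarded and its cuts are kept.

---

All queries of a call lie in its slice. Hence (b) and (c) use only the vectors $\Pi_ja$, which have arrived by the end of the wait. John's theorem [7] states that a convex body in $\mathbb R^n$ lies in the $n$-fold dilation of its maximal inscribed ellipsoid. Thus $K\subset\mathcal E$ at the start of each phase.

**Remark 1.** Measuring progress by inscribed ellipsoids goes back to [12,15]. Softening the inclusion constraints by a power of logarithmic order is in the spirit of the Lewis-weight barrier [8]. Cutting-plane methods are nested over blocks of variables in [3], where the costs of the blocks multiply. Here an inner call inherits the potential of its caller, so it does not solve its subproblem anew.

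## 4 Analysis

We begin with the curvature of one term. Put $u=(s,1/p,w)/\sqrt2$. Then $s$ and $u$ are affine in $X$, and $\beta=\|u\|$. Let $h(X)<\infty$, and let an increment $\dot X$ change $s,w,u$ by $\dot s,\dot w,\dot u$. Define
$$t=\Big(\frac{\dot s^2}{s^2}+\frac{\|\dot u\|^2}{\beta^2}\Big)^{1/2},\qquad R=h(X+\dot X)-h(X)-\langle\nabla h(X),\dot X\rangle .$$
Unless indicated otherwise, $h,s,w,\beta$ are evaluated at $X$.

**Lemma 1.** *Every term is convex, and*
$$h\,\theta t\le12R+h\,\theta^2\quad\text{for }0\le\theta\le\tfrac1{8p}. \tag{7}$$
*If $t\le\frac1{8p}$, then $R\le2(p+1)^2h\,t^2$.*

**Proof.** Let $\alpha_1=\dot s/s$, $\alpha_2=\langle u,\dot u\rangle/\beta^2$ and $\alpha_3^2=\|\dot u\|^2/\beta^2-\alpha_2^2$. Then $t^2=\alpha_1^2+\alpha_2^2+\alpha_3^2$. The second derivative along $\dot X$ satisfies
$$h''/h=p(p+1)\alpha_1^2-2p(p+2)\alpha_1\alpha_2+(p+1)(p+2)\alpha_2^2+(p+2)\alpha_3^2 .$$
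The form in $(\alpha_1,\alpha_2)$ has trace $2(p+1)^2$ and determinant $p(p+2)$. Therefore
$$\tfrac13ht^2\le h''\le2(p+1)^2ht^2,$$
and $h$ is convex.

Let $t\le t_0:=1/(8p)$. Along the segment from $X$ to $X+\dot X$, both $s$ and $\beta$ change by factors in $[1-t,1+t]$. Hence $ht^2$ changes by a factor of at most $\big(\frac{1+t}{1-t}\big)^{p+2}\le2$ in either direction. Integration gives
$$\tfrac1{12}ht^2\le R\le2(p+1)^2ht^2.$$
For $t>t_0$, apply the lower bound to $(t_0/t)\dot X$ and use convexity to get $R\ge ht_0t/12$. Now (7) follows from $\theta t\le\min\{t^2,t_0t\}+\theta^2$. ∎

In a call of level $j\ge1$, the potential is $\Phi_0$ plus terms of levels at least $j$. It is strongly convex and tends to infinity at the boundary of its domain. Its minimizer on $Z\times\mathcal U$ therefore exists, is unique, and is a stationary point. The next lemma shows that a small rise of the potential permits only a small change of the state, especially in the coordinates of level $j$.

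**Lemma 2.** *Let $X=(z,B)$ minimize the current potential $\Phi$ in a call of level $j\ge1$.*

*(i) Let $X'=(z+Bv,B(I+C))\in Z\times\mathcal U$ and $\Delta=\Phi(X')-\Phi(X)$. Then*
$$\|v\|,\ \|C\Pi_j\|\le\frac\delta2\Big(1+\frac\Delta\kappa\Big),\qquad \|Q_jv\|,\ \|Q_jCQ_j\|\le\frac\delta2\Big(1+\frac{\Delta}{\kappa H_{j-1}}\Big).$$

*(ii) Adding a term of level $j$ anchored at $X$ raises the minimum by at least $\kappa$ and at most $2$.*

*(iii) If $v\in E_j$ and $\|v\|\le2\delta$, then $\Phi(z+Bv,B)\le\Phi(X)+H_{j-1}/2$.*

**Proof.** All sums run over the terms of $\Phi$. Let $\Theta=\operatorname{diag}(\tau_i)$ and $\omega=(p+2)h/(2\beta^2)$. For an upper triangular $G=\Pi_jG\Pi_j$, the derivative of $\Phi$ along $(0,BG)$ is
$$\operatorname{trace}\Big[\Big(B^TB+\sum\omega\,ww^T-\Theta\Big)G\Big].$$
It vanishes for all such $G$, and the matrix in parentheses is symmetric. Hence
$$e^T\Theta f=\langle Be,Bf\rangle+\sum\omega\langle w,e\rangle\langle w,f\rangle\qquad\text{for all }e,f\in E_j. \tag{8}$$

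(i) We may assume $\Delta<\infty$. Take $\dot X=X'-X$. Stationarity and convexity of $-\Psi$ give
$$\Delta\ge R_0+\sum R,\qquad R_0:=\tfrac12\|Bv\|^2+\tfrac12\|BC\|_F^2 .$$
Let $f$ be either $v$ or $Ce'$ for a unit vector $e'\in E_j$. Then $f\in E_j$ and $\|Bf\|^2\le2R_0$. For each term, $|\langle w,f\rangle|$ is at most $2|\dot s|$ in the first case and at most $\|\dot w\|$ in the second. In both cases $|\langle w,f\rangle|\le2\sqrt2\,\beta t$.

Let $e\in E_j$ with $\|e\|\le1$, and put $\xi=|\langle w,e\rangle|/(\sqrt2\beta)\le1$. Then
$$\omega|\langle w,e\rangle\langle w,f\rangle|\le2(p+2)h\xi t,\qquad \omega\langle w,e\rangle^2=(p+2)h\xi^2 .$$
Set $\theta=\delta/4$, and apply (7) with $\theta\xi$ in place of $\theta$. Using (8) twice, we get
$$\theta\,e^T\Theta f\le R_0+\tfrac{\theta^2}2\|Be\|^2+\sum\big(24(p+2)R+2\theta^2\omega\langle w,e\rangle^2\big)\le30p\Delta+2\theta^2e^T\Theta e .$$
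By the choice of $\delta$ and $\kappa$, this reads
$$e^T\Theta f\le\frac\delta2\Big(e^T\Theta e+\frac\Delta\kappa\Big).$$
The first pair of bounds follows with $e=\Theta^{-1}f/\|f\|$, because $\tau_i\ge1$. The second follows with $e=Q_jf/\|Q_jf\|$, because $\Theta Q_j=H_{j-1}Q_j$. If a denominator vanishes, the corresponding bound is trivial.

(ii) At its anchor, the new term has $\beta\le s=1+2/p$, so $h\le2$. For the lower bound it suffices to consider states $X'$ with $\Delta\le\kappa$. By (i), $\|v\|\le\delta$ and $\|C\Pi_j\|\le\delta$. At $X'$ the new term then has $1\le s\le1+3/p$ and $\|w\|\ge1-\delta$. Thus $h(X')\ge(1-\delta)^{p+2}e^{-3}\ge\kappa$.

(iii) At most $M$ terms are present. Each raised the minimum by at most $2$, and passing to a slice through the minimizer leaves the minimum unchanged. Hence $\Phi(X)\le\min\Phi_0+2M$, and every term has $h\le2M$. Since $\beta^2\ge1/(2p^2)$, we get $(\beta/s)^p\le4p^2M\le2^p$, that is, $\beta\le2s$.

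For $\dot X=(Bv,0)$ it follows that
$$t^2\le\frac{2\dot s^2}{s^2}\le\frac{8\langle w,v\rangle^2}{\beta^2}\le16\|v\|^2\le\frac1{(8p)^2}.$$
Lemma 1 gives $R\le32(p+1)\omega\langle w,v\rangle^2$. By stationarity and (8), the potential rises by at most
$$32(p+1)v^T\Theta v\le128(p+1)\delta^2H_{j-1}\le H_{j-1}/2.\qquad∎$$

The following proposition is the main technical result. It converts progress on a slice into progress in the larger space, whatever the delayed components turn out to be.

**Proposition 1.** *Consider a call $\mathrm{Cut}(j,Z,\Phi)$ made by Algorithm 1. Let $\Phi_*$ be the minimum of its input potential $\Phi$ on $Z\times\mathcal U$.*

*(i) When the call returns, no state $X^*\in Z\times\mathcal U$ with $\Phi(X^*)\le\Phi_*+H_j$ $(j,r_{2j})$-clears all cuts produced during the call.*

*(ii) The call lasts at most $T_j:=2\bar d\,bH_j(18/\kappa^2)^j$ rounds.*

**Proof.** For $j=0$, every state under consideration is centered at the query point, so none clears the cut. The call takes $1\le T_0$ rounds. Now let $j\ge1$, and assume both statements for $j-1$.

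(i) Suppose that such a state $X^*=(z^*,B^*)$ exists. It cannot clear a cut with $\Pi_ja=0$, so the call has added all $m_j$ terms. We show by induction that each of them satisfies $h(X^*)\le1/M$.

Consider a term anchored at $(z^0,B^0)$ and obtained from the cut $(y,a)$, with $a$ normalized as in (6). By the bound on the earlier terms, just before this term is added, the potential at $X^*$ exceeds its minimum by at most $H_j+1\le2H_j$. Lemma 2(i) gives $\|(B^0)^{-1}(z^*-z^0)\|\le\delta m_j$. Hence $s(X^*)\le2+\delta m_j\le M$.

The anchor did not clear the cut, so $\langle a,y-z^0\rangle\le r_{2j-1}$. Since $X^*$ clears it,
$$r_{2j-1}+\langle a,z^0-z^*\rangle\ge\langle a,y-z^*\rangle>r_{2j}\|w(X^*)\|.$$
At $X^*$ we therefore have $s\ge2^{1/(2N)}(1/p+\|w\|)$, and
$$\frac{\beta^2}{s^2}\le\frac{1+2^{-1/N}}2\le1-\frac1{4N}.$$
This yields $h(X^*)\le M^2e^{-p/(8N)}\le1/M$ and completes the induction.

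The final minimum is thus at most $\Phi_*+H_j+1$. By Lemma 2(ii) it is at least $\Phi_*+3H_j$, which is a contradiction.

(ii) We claim that more than $\kappa H_{j-1}/2$ terms are added between two consecutive inner calls. Suppose otherwise. Let the two calls be made with the potentials $\Phi_1\le\Phi_2$, whose minimizers are
$$X_1=(z_1,B_1),\qquad X_2=(z_2,B_2)=(z_1+B_1v,\;B_1(I+C)).$$
By Lemma 2(ii),
$$\Phi_1(X_2)\le\Phi_2(X_2)\le\Phi_1(X_1)+\kappa H_{j-1}.$$
Lemma 2(i) gives $\|Q_jv\|\le\delta$ and $\|Q_jCQ_j\|\le\delta$. Hence there is a vector $v'$ in the range of $Q_j$ with $Q_j(I+C)v'=Q_jv$ and $\|v'\|\le2\delta$. The point
$$z^*=z_2-B_2v'=z_1+B_1\big(v-(I+C)v'\big)$$
lies in $z_1+E_{j-1}$, which is the slice of the first inner call. Lemma 2(iii), applied to $\Phi_2$, gives
$$\Phi_1(z^*,B_2)\le\Phi_2(X_2)+H_{j-1}/2\le\Phi_1(X_1)+H_{j-1}.$$

Since the second inner call is made, $X_2$ $(j,r_{2j-1})$-clears every cut $(y,a)$ of the first. Also $r_{2j-1}-r_{2j-2}\ge\frac{\ln2}{2N}\ge2\delta$. Therefore
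$$\langle a,y-z^*\rangle>(r_{2j-1}-2\delta)\|\Pi_jB_2^Ta\|\ge r_{2j-2}\|\Pi_{j-1}B_2^Ta\| .$$
The state $(z^*,B_2)$ contradicts statement (i) for the first inner call. This proves the claim.

As $m_j\le4H_j/\kappa$, the number of inner calls is at most
$$1+\frac{8H_j}{\kappa^2H_{j-1}}\le\frac{9H_j}{\kappa^2H_{j-1}}.$$
Each of them, together with its wait, takes at most $T_{j-1}+2D_j\le2T_{j-1}$ rounds. The product of these two bounds is $T_j$. ∎

Let $\bar x^k$ be the last output that has reached all players by round $k$, and let $\varepsilon_k$ be the corresponding value in (3). Before the first broadcast, we use (3) with $Y$ consisting of the center of $\Omega$, which is also the first query. Define
$$T=48\,n\bar d\,(D/\bar d)^{1/N}\,(18/\kappa^2)^N\ln n. \tag{9}$$

**Proposition 2.** *Under Assumptions 1–3, $\varepsilon_k\le9\sqrt n\,Ve^{-k/T}$ for all $k\ge0$.*

**Proof.** A phase takes at most $T_N+2D\le2T_N=T$ rounds. This includes the broadcast and the initial collection of the intervals.

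Consider a phase after which $K\ne\emptyset$, in the variables of that phase. Let $z+B\mathbb B$ be the maximal ellipsoid of step 4. It lies in $\mathbb B$, so $\|z\|\le1$ and $\|B\|\le1$. All cuts have $a\neq0$, so the state $(z,B/3)$ $(N,2)$-clears them. Proposition 1(i) gives
$$\tfrac12+\tfrac n{18}+\bar\tau\ln3-\Psi(B)\ge\Phi_0(z,B/3)>H_N+\min\Phi_0 .$$
By (4), we have $H_N\ge6\bar\tau\ln n$ and
$$\min\Phi_0=\sum_i\tfrac{\tau_i}2(1-\ln\tau_i)\ge\tfrac{\bar\tau}2\big(1-\ln(2n)\big).$$
Consequently,
$$\Psi(nB)\le\bar\tau\big(\ln(3\sqrt2\,n^{3/2})-6\ln n\big)\le-\bar\tau .$$
The next phase uses the matrix $A\cdot nB$, and $\Psi$ is additive under products in $\mathcal U$. After $\nu$ phases, therefore, $\Psi(A)\le\bar\tau(\frac12\ln n-\nu)$.

If $K$ contains a ball of radius $\rho$, then $\|\rho A^{-1}\|\le1$, so $A_{ii}\ge\rho$ for all $i$. It follows that
$$\rho\le\sqrt n\,e^{-\nu}. \tag{10}$$

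Suppose that $\varepsilon>0$ in (3) after $\nu$ phases. By the minimax theorem, some $\hat x\in\Omega$ satisfies $\langle F(y),y-\hat x\rangle\ge\varepsilon$ for all $y\in Y$. Put $\rho=\varepsilon/(3V)\le1/3$. Every $x$ in the cube $(1-\rho)\hat x+\rho(-1,1)^n$ is interior to $\Omega$ and satisfies
$$\langle F(y),y-x\rangle\ge(1-\rho)\varepsilon-\rho V>0\quad\text{for all }y\in Y.$$
This cube thus lies in $K$. In particular, the algorithm stops only if $\varepsilon\le0$. By (10), $\varepsilon\le3\sqrt n\,Ve^{-\nu}$. It remains to note that $\nu\ge\lfloor k/T\rfloor$ and $3e<9$. ∎

### 4.1 Monotone Case

**Theorem 1.** *Let Assumptions 1–3 hold, and let $F$ be monotone on $\Omega$. For every $N\ge1$, with $T$ given by (9), the outputs $\bar x^k\in\Omega$ of Algorithm 1 satisfy*
$$g(\bar x^k)\le9\sqrt n\,V\exp\{-k/T\}\qquad\text{for all }k\ge0 .$$

**Proof.** For $x\in\Omega$, monotonicity gives
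$$\langle F(x),\bar x^k-x\rangle=\sum_y\lambda_y\langle F(x),y-x\rangle\le\sum_y\lambda_y\langle F(y),y-x\rangle\le\varepsilon_k .$$
Now apply Proposition 2. ∎

Balancing the two factors of (9) that depend on $N$ gives the announced rate.

**Corollary 1.** *For $N=\big\lceil\sqrt{\ln(D/\bar d)/\ln\ln(8n)}\,\big\rceil$, uniformly over connected graphs,*
$$T\le n\bar d\,(\ln 8n)^{O(1)}\exp\Big\{O\Big(\sqrt{\ln(D/\bar d)\,\ln\ln(8n)}\Big)\Big\}=n^{1+o(1)}\,\bar d .$$

**Proof.** By (2), $N=O(\sqrt{\ln n})$. Hence $p=O(\ln^{3/2}n)$ and $\ln(18/\kappa^2)=O(\ln\ln(8n))$. Substitute these estimates in (9). ∎

**Remark 2.** The argument in [13, Remark 2] turns a gap $\varepsilon$ into an $O(\sqrt\varepsilon)$-approximate Nash equilibrium. Hence the largest gain from a unilateral deviation at $\bar x^k$ is $O(e^{-k/(2T)})$. The corresponding bound in [13] is $O(1/k^{1/4-\epsilon})$.

### 4.2 Restricted Strongly Monotone Case

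The same algorithm applies here. It needs neither $\mu$ nor $L$.

**Theorem 2.** *Let Assumptions 1–3 and (1) hold. Then, with $T$ given by (9),*
$$\|\bar x^k-x^*\|^2\le\frac{9\sqrt n\,V}{\mu}\exp\{-k/T\}\qquad\text{for all }k\ge0.$$

**Proof.** By convexity of the squared norm, by (1), and since $\langle F(x^*),y-x^*\rangle\ge0$,
$$\mu\|\bar x^k-x^*\|^2\le\sum_y\lambda_y\,\mu\|y-x^*\|^2\le\sum_y\lambda_y\langle F(y),y-x^*\rangle\le\varepsilon_k .$$
Now apply Proposition 2. ∎

For the lower bound we allow more general protocols. Messages may have any size, and player $i$ may evaluate $F_i$ at $n$ points of $\mathbb R^n$ in each round. Let $x_i^k$ be the action that player $i$ proposes after round $k$. The proof combines a resisting oracle on nested boxes, in the manner of [10], with the placement of consecutive pieces of information at distant nodes, as in [11]. Flat gates of a related kind are used in [5].

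**Theorem 3.** *Let $n\ge64$ and $q=\lceil5\log_2n\rceil$. For every connected graph and every deterministic protocol, there is a game with $\Omega=[-1,1]^n$ that satisfies Assumptions 1 and 2 with $L\le9$, satisfies (1) on all of $\mathbb R^n$ with $\mu=1/(169n)$, and has*
$$\|x^k-x^*\|\ge\frac19\cdot3^{-20q^2k/(n\bar d)}\qquad\text{for all }k\ge1 .$$

**Proof.** By Appendix A, the players can be partitioned into $m\ge2$ groups $S_1,\dots,S_m$, each of size at least $q$, such that
$$\Sigma:=\sum_{t=1}^md(S_t,S_{t+1})\ge\frac{n\bar d}{20q^2}. \tag{11}$$
The groups are indexed periodically, and the distance between two groups is the least distance between their members.

*The games.* Put $\rho_t=3^{-\lceil t/m\rceil}$, and let $K_t=[-1,1]^{S_t}$ for $-m<t\le0$. For $t\ge1$, let $K_t$ be one of the $2^{|S_t|}$ corner subcubes of $K_{t-m}$ with side $2\rho_t$. These nested cubes determine a point $x^*\in\Omega$. Define $\phi_0=1$ and, for $t\ge1$,
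$$\phi_t(x)=\min\Big\{1,\max\Big\{0,\,2-\frac{2\operatorname{dist}_\infty(x_{S_t},K_t)}{\rho_t}\Big\}\Big\},\qquad \psi_t(x)=\mathcal P_{K_{t-m}}x_{S_t}-\mathcal P_{K_t}x_{S_t},$$
where $\psi_t$ is extended by zeros outside $S_t$. Let
$$F^t(x)=x-\mathcal P_\Omega x+\sum_{1\le l<t}\phi_{l-1}(x)\psi_l(x),\qquad F=\lim_{t\to\infty}F^t .$$
Appendix A shows that, for any choice of the cubes, $F$ is the pseudo-gradient of a game with equilibrium $x^*$ and the stated constants.

We use two properties of the gates $\phi_t$. First, $\phi_{t+m}(x)>0$ implies $\phi_t(x)=1$. Second, a given point $x$ has $\phi_t(x)>0$ for at most one choice of $K_t$, because distinct choices are at $\ell_\infty$-distance $2\rho_t$.

*Choice of the cubes.* Put $k_1=0$ and $k_{t+1}=k_t+d(S_t,S_{t+1})$. Let *run $t$* be the execution of the protocol on $F^t$, with its rules extended arbitrarily where they are undefined. This run depends only on $K_1,\dots,K_{t-1}$. We choose the cubes successively so that the following statement holds for every $t$.

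> $(I_t)$ In rounds $1,\dots,k_t$ of run $t$, the players of $S_t$ evaluate only at points with $\phi_{t-1}=0$.

Statement $(I_1)$ is vacuous. Since $F^{t+1}-F^t=\phi_{t-1}\psi_t$, statement $(I_t)$ implies that runs $t$ and $t+1$ agree through round $k_t$.

Assume $(I_1),\dots,(I_t)$. We choose $K_t$ so that $\phi_t$ vanishes at the following points of run $t$:

- the evaluation points of the players of $S_{t+1}$ in rounds up to $k_{t+1}$;
- if $t\ge2$, the outputs $x^k$ with $k_{t-1}<k\le k_t$.

If $t>m$, the evaluation points from rounds up to $k_{t-m+1}$ have $\phi_{t-m}=0$ by $(I_{t-m+1})$, so they have $\phi_t=0$ for every choice. Thus, for any $t$, at most $\Sigma\le n^2$ rounds of evaluations matter. At most $n^4+n<2^q$ choices are excluded, and a suitable $K_t$ exists.

A difference between runs $t$ and $t+1$ can arise only in $S_t$, and only after round $k_t$. It spreads by one edge per round. Hence the players of $S_{t+1}$ use the same evaluation points in both runs through round $k_{t+1}$. This proves $(I_{t+1})$.

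*The error.* All runs $t'\ge t$ agree through round $k_t$, including the values returned by the evaluations. Since $F^{t'}\to F$ pointwise, the execution on $F$ agrees with them too. For $k_{t-1}<k\le k_t$ we have $\phi_t(x^k)=0$, so $\|x^k-x^*\|\ge\rho_t$. Moreover, $k>\lfloor(t-2)/m\rfloor\Sigma$, which gives $\lceil t/m\rceil\le2+k/\Sigma$. The result follows from (11). ∎

**Corollary 2.** *Consider the games of Theorem 2 with condition number at most $\gamma$, where $\gamma\ge1521n$. On every connected graph with $n\ge64$, the best time constant of a geometric rate guaranteed by a deterministic protocol lies between $\Omega(n\bar d/\ln^2n)$ and $n^{1+o(1)}\bar d$.*

**Remark 3.** Let $\sigma$ be the second largest singular value of the mixing matrix $W$ used in [13]. The step-size restriction in [13, Theorem 2] makes the time constant guaranteed there at least $16\gamma^2n^2/(1-\sigma^2)$. All entries of $W^k$ are positive once $\sigma^k<1/n$, so $D\le1+\ln n/(1-\sigma)$. Already with $N=1$, formula (9) gives
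$$T=O(nD\ln^7n)=O\Big(\frac{n\ln^8n}{1-\sigma}\Big).$$
Thus Theorem 2 improves that time constant by a factor $\Omega(\gamma^2n/\ln^8n)$ on every graph.

## 5 Examples

The table compares the orders of the time constants on three graphs. The *broom* is a star with a path of length $\lfloor\sqrt n\rfloor$ attached to its center. The distances to that center sum to at most $3n/2$, so $\bar d\le3$.

| Graph | $D$ | $\bar d$ | Benchmark $nD$ | Corollary 1 | Lower bound (Theorem 3) |
|---|---|---|---|---|---|
| Path | $n$ | $n$ | $n^2$ | $n^2\ln^{O(1)}n$ | $n^2/\ln^2n$ |
| Square grid | $\sqrt n$ | $\sqrt n$ | $n^{3/2}$ | $n^{3/2}\ln^{O(1)}n$ | $n^{3/2}/\ln^2n$ |
| Broom | $\sqrt n$ | $1$ | $n^{3/2}$ | $n^{1+o(1)}$ | $n/\ln^2n$ |

When $D$ and $\bar d$ are comparable, the benchmark is better than our bound by logarithmic factors. Theorem 3 then shows that it is nearly optimal for restricted strongly monotone games. When $D/\bar d$ grows as a power of $n$, Algorithm 1 improves on the benchmark by that power, up to $n^{o(1)}$, in both classes of games.

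## 6 Conclusion

Distributed Nash equilibrium seeking in merely monotone games admits a geometric rate whose time constant is at most $n^{1+o(1)}$ times the mean distance of the graph. The same rate holds under restricted strong monotonicity. There, for condition numbers at least $1521n$, it is optimal on every graph among deterministic protocols, up to a factor $n^{o(1)}$ in the exponent. We leave open whether this factor can be made polylogarithmic, whether the lower bound extends to merely monotone games, and whether the rate can be reached without a coordinator.

## Appendix A. Further details for the proof of Theorem 3

*The groups.* List the vertices in the order in which a depth-first walk on a spanning tree first visits them. Split the list into $m=\lfloor n/q\rfloor\ge2$ consecutive groups with sizes between $q$ and $2q$. The walk has length less than $2n$, so the diameters of the groups, measured in the graph distance, sum to at most $2n$.

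For $i\in S_t$ and $i'\in S_{t'}$,
$$d(i,i')\le d(S_t,S_{t'})+\operatorname{diam}S_t+\operatorname{diam}S_{t'}.$$
Summing over all ordered pairs of players gives
$$n^2\bar d\le4q^2\sum_{t\ne t'}d(S_t,S_{t'})+8qn^2 .$$
The average of $\Sigma$ over all orderings of the groups is $\frac1{m-1}\sum_{t\ne t'}d(S_t,S_{t'})$. Choose an ordering that attains at least this value. Since $qm\le n\le2qm\le2q\Sigma$, we obtain
$$n^2\bar d\le4qn\Sigma+16q^2n\Sigma\le20q^2n\Sigma,$$
which is (11).

*Convexity and Lipschitz continuity.* Let $i\in S_t$. The $i$th entry of $\psi_t$ depends only on $x_i$, vanishes at $x_i^*$, and is at most $4\rho_t$ in absolute value. Its slope is $1$ on the part of the $i$th side of $K_{t-m}$ outside the $i$th side of $K_t$, and $0$ elsewhere. In particular, $F^t\to F$ uniformly and $F(x^*)=0$.

For fixed $i$, these intervals of slope $1$ are disjoint subsets of $[-1,1]$. The gate $\phi_{t-1}$ takes values in $[0,1]$ and does not depend on $x_i$. Hence $F_i$ is nondecreasing and $1$-Lipschitz in $x_i$. The cost
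$$J_i(x)=\int_0^{x_i}F_i(\zeta,x_{-i})\,d\zeta$$
therefore satisfies Assumption 1, and $x^*$ is an equilibrium.

Each summand of $F_i$ is $8$-Lipschitz in $x_{-i}$, because $\phi_{t-1}$ is $(2/\rho_{t-1})$-Lipschitz and $\rho_t\le\rho_{t-1}$. The gate $\phi_l$ is locally constant outside the set
$$\{x:\ \rho_l/2\le\operatorname{dist}_\infty(x_{S_l},K_l)\le\rho_l\}.$$
These sets are disjoint for distinct indices that are congruent modulo $m$. Near any point, therefore, at most one summand of $F_i^t$ varies with $x_{-i}$. So $F_i^t$ and its limit $F_i$ are $8$-Lipschitz in $x_{-i}$, and $L\le\sqrt{65}<9$.

*Restricted strong monotonicity.* Let $x\ne x^*$, and let $t\ge1$ be the first index with $\phi_t(x)<1$. Let $K'\subset\mathbb R^n$ be the product of $K_{t-m+1},\dots,K_t$. This box contains $x^*$.

The sum defining $F^{t+1}(x)$ telescopes to $x-\mathcal P_{K'}x$. Every later summand of $F(x)$ has a nonnegative inner product with $x-x^*$. Hence
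$$\langle F(x),x-x^*\rangle\ge\langle x-\mathcal P_{K'}x,\,x-x^*\rangle\ge\operatorname{dist}(x,K')^2 .$$
Finally, $\operatorname{dist}(x,K')>\rho_t/2$ and $\operatorname{diam}K'\le6\rho_t\sqrt n$. Thus $\|x-x^*\|\le13\sqrt n\operatorname{dist}(x,K')$, and (1) holds on $\mathbb R^n$ with $\mu=1/(169n)$.
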